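# Maximal chains in the D-core order for dual matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This manuscript studies the lengths of maximal chains in the D-core order on dual matrices. In the core order on real matrices, all maximal chains between two given matrices have the same length. We show that, in the D-core order, every finite nonempty set of integers greater than one is exactly the set of lengths of the maximal chains between $0$ and some invertible dual matrix $Y+\epsilon Y_0$. Here $Y$ and $Y_0$ are $0$–$1$ matrices, of a size depending on the set, and $(Y-I)^2=0$. On the way, we realize each such set as the set of factorization lengths of a monic polynomial over $\mathbb Z/q^p\mathbb Z$, for any prime $q$ and a suitable exponent $p$. Finally, we determine the real matrices $Y$ of index at most one for which the maximal chains below $Y+\epsilon Y_0$ have equal length whenever this matrix has a dual core generalized inverse.

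## 1. Introduction

Let $\mathbb D=\mathbb R[\epsilon]$, with $\epsilon^2=0$, be the ring of dual numbers. A dual matrix $\widehat A=A+\epsilon B$ has real part $A$ and dual part $B$, and its range is denoted by $R(\widehat A)$. Wang and Gao [15] defined the *dual core generalized inverse* (DCGI) of a square dual matrix $\widehat A$ as the solution $\widehat Z=\widehat A^{c}$, if one exists, of
$$\widehat A\widehat Z\widehat A=\widehat A,\qquad \widehat A\widehat Z^2=\widehat Z,\qquad (\widehat A\widehat Z)^T=\widehat A\widehat Z .$$
The *dual group generalized inverse* (DGGI) $\widehat A^{\#}$ of Zhong and Zhang [16] is defined instead by $\widehat A\widehat Z\widehat A=\widehat A$, $\widehat Z\widehat A\widehat Z=\widehat Z$ and $\widehat A\widehat Z=\widehat Z\widehat A$.

In 2023, Kumar and Shekhar [11] attached a partial order to each of these inverses. On the $n\times n$ dual matrices having a DCGI, the *D-core order* is given by
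$$\widehat X\le\widehat Y\iff \widehat X^{c}\widehat X=\widehat X^{c}\widehat Y\ \text{ and }\ \widehat X\widehat X^{c}=\widehat Y\widehat X^{c}.$$
The *D-group order* is defined in the same way from the DGGI. Mei, Zuo and Yan [12] later described the D-core order through a dual Hartwig–Spindelböck decomposition.

The D-core order extends the core order of Baksalary and Trenkler [1], whose lattice properties were studied by Djikić [5] and by Cimadamore *et al.* [3]. In the core order, the matrices below $Y$ correspond to the $Y$-invariant subspaces of $R(Y)$. By the Jordan–Hölder theorem, all maximal chains from $0$ to $Y$ therefore have the same length. This suggests a question that does not seem to have been considered for dual matrices:

> Which sets of integers occur as the set $\mathsf L[0,\widehat Y]$ of lengths of the maximal chains from $0$ to $\widehat Y$ in the D-core order?

The length of a chain is its number of steps. For $\widehat Y\ne0$, this set is finite and nonempty, and it is $\{1\}$ if it contains $1$. We prove that there is no other restriction (Theorem 4.4). We also list all real parts $Y$ that force it to be a singleton (Theorem 5.3).

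The closest earlier results concern polynomials. Frei and Frisch [8] showed that over $\mathbb Z/q^p\mathbb Z$, with $p\ge2$, a product of two irreducible polynomials can also be a product of arbitrarily many. Belshoff, Kline and Rogers [2] computed the factorization lengths of $z^n$ over Artinian local rings whose maximal ideal has square zero. Their results already give maximal chains of unequal lengths, but with consecutive lengths differing by at most $2$. Theorem 4.2 prescribes the whole set of lengths, with $p$ depending on the set, and Lemma 4.3 brings it down to the fixed ring $\mathbb D$.

Realization theorems of this kind were proved by Kainrath [10] for Krull monoids and by Frisch [9] for integer-valued polynomials. Newton polygons are used in the latter setting in [7]. The failure of the Jordan–Hölder property in general exact categories is studied by Enomoto [6].

Section 2 collects the tools. Section 3 describes the intervals of the two orders. Section 4 constructs intervals with prescribed lengths, and Section 5 classifies the real parts that force a single length.

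## 2. Preliminaries

This section fixes notation and records three facts about polynomials and invariant submodules.

Let $\mathcal O$ be a complete discrete valuation ring with uniformizer $s$ and valuation $\nu$, and let $S=\mathcal O/(s^p)$, where $p\ge1$. All modules are finitely generated. The ring $S$ is local and self-injective, so a free submodule of a free $S$-module is a direct summand with free quotient. When $p=2$, we write $\epsilon$ for the class of $s$. In this case a module $W$ is free if and only if the kernel of $\epsilon$ on $W$ is $\epsilon W$.

**Definition 2.1.** Let $T$ be an endomorphism of a free $S$-module $V$. We write $\operatorname{Inv}(T)$ for the poset of $T$-invariant free submodules of $V$, and $\mathsf L(T)$ for the set of lengths of its maximal chains. We call $T$ *irreducible* if $\mathsf L(T)=\{1\}$.

Maximal chains thus correspond to block triangular forms of $T$ with irreducible diagonal blocks. Adding a scalar to $T$ does not change $\operatorname{Inv}(T)$. For $U\in\operatorname{Inv}(T)$, concatenation of chains gives
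$$\mathsf L(T|_U)+\mathsf L(T_{V/U})\subseteq \mathsf L(T),\tag{2.1}$$
where $T_{V/U}$ is the induced map.

The *Newton polygon* of $\sum a_kz^k\in\mathcal O[z]$ is the lower convex hull of the points $(k,\nu(a_k))$ with $a_k\neq0$. A segment joining two lattice points is *primitive* if it contains no other lattice point.

**Theorem 2.1** (Newton, Dumas; see [13, Chapter II, §6]). *Let $F\in\mathcal O[z]$ be monic with $F(0)\ne0$. Then $F$ is a product of monic polynomials in $\mathcal O[z]$, one for each edge of its Newton polygon. The Newton polygon of each factor is a translate of the corresponding edge. If that edge is primitive, the factor is irreducible.*

A monic polynomial of positive degree over $S$ is called *irreducible* if it is not a product of two monic polynomials of positive degree. For a monic $f$, let $\mathsf L(f)$ be the set of lengths of its factorizations into monic irreducibles.

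**Lemma 2.2.** *Let $C$ be the companion matrix of a monic $f\in S[z]$. Then $\mathsf L(C)=\mathsf L(f)$.*

*Proof.* View $C$ as multiplication by $z$ on $M=S[z]/(f)$, and let $U\in\operatorname{Inv}(C)$. Then $M/U$ is free of some rank $d$ over $S$ and cyclic over $S[z]$. By Nakayama's lemma it has the basis $1,z,\dots,z^{d-1}$. Hence $U=(g)/(f)$ for a unique monic divisor $g$ of $f$.

Conversely, $(g)/(f)\cong S[z]/(f/g)$ is free for every monic divisor $g$. Inclusion reverses divisibility, so maximal chains correspond to ordered factorizations into monic irreducibles. ∎

**Lemma 2.3.** *If a matrix over $S$ is irreducible, then every lift of it to $\mathcal O$ has an irreducible characteristic polynomial.*

*Proof.* Otherwise the lift has a proper nonzero invariant subspace over the fraction field. Its intersection with $\mathcal O^n$ is an invariant direct summand, which reduces to a proper nonzero invariant free submodule of $S^n$. ∎

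## 3. Intervals of the D-core and D-group orders

In this section we express the D-core order through invariant submodules, following the description of the core order by orthogonal projectors in [3].

Let $U\subseteq\mathbb D^n$ be a free submodule with basis matrix $\widehat F$. Then $\Pi_U=\widehat F(\widehat F^T\widehat F)^{-1}\widehat F^T$ is the unique symmetric idempotent with range $U$. If $U\subseteq U'$, then $\Pi_U\Pi_{U'}=\Pi_U$.

**Lemma 3.1.** *A square dual matrix $\widehat A$ has a DCGI if and only if $U=R(\widehat A)$ is free and $\widehat AU=U$. In that case $\widehat A^{c}=(\widehat A|_U)^{-1}\Pi_U$.*

*Proof.* Suppose that $\widehat Z$ solves the three defining equations. Then $\widehat A\widehat Z$ is a symmetric idempotent with range $U$. So $U$ is free and $\widehat A\widehat Z=\Pi_U$. Since $\widehat Z=\widehat A\widehat Z^2$ has range in $U$, we get $\widehat AU=U$. Thus $\widehat A|_U$ is bijective, and the formula follows. Conversely, the matrix given by the formula satisfies the three equations. ∎

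**Theorem 3.2.** *Let $\widehat Y$ have a DCGI, and put $T=\widehat Y|_{R(\widehat Y)}$. Then $U\mapsto\Pi_U\widehat Y$ is an order isomorphism from $\operatorname{Inv}(T)$ onto the D-core interval $[0,\widehat Y]$. In particular, $\mathsf L[0,\widehat Y]=\mathsf L(T)$.*

*Proof.* Let $\widehat X$ have a DCGI and range $U$. By Lemma 3.1, the two equations defining $\widehat X\le\widehat Y$ are equivalent to
$$\widehat X=\Pi_U\widehat Y\qquad\text{and}\qquad \widehat X|_U=\widehat Y|_U .$$
They imply $\widehat YU=U$, so $U\in\operatorname{Inv}(T)$.

Conversely, let $U\in\operatorname{Inv}(T)$. Then $\widehat YU=U$ because $T$ is injective. The matrix $\widehat X=\Pi_U\widehat Y$ agrees with $\widehat Y$ on $U$ and has range $U$. Hence it has a DCGI and lies below $\widehat Y$. This proves bijectivity.

We have seen that $\widehat X\le\widehat X'$ implies $R(\widehat X)\subseteq R(\widehat X')$. If $U\subseteq U'$ in $\operatorname{Inv}(T)$, then $\Pi_U\widehat Y=\Pi_U(\Pi_{U'}\widehat Y)$, and both $\Pi_U\widehat Y$ and $\Pi_{U'}\widehat Y$ agree with $\widehat Y$ on $U$. So $\Pi_U\widehat Y\le\Pi_{U'}\widehat Y$. ∎

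**Remark 3.1.** The question has a simple answer for the D-group order. As for the sharp order [4], the map $E\mapsto E\widehat Y$ identifies the matrices below $\widehat Y$ with the idempotents $E$ that commute with $\widehat Y$ and satisfy $E\widehat Y\widehat Y^{\#}=E$. The order becomes $EE'=E'E=E$. A maximal chain $E_0<\dots<E_l$ splits the $\mathbb D[\widehat Y]$-module $R(\widehat Y)$ into the indecomposable summands $R(E_i-E_{i-1})$. By the Krull–Schmidt theorem, $l$ does not depend on the chain.

## 4. Maximal chains of prescribed lengths

This section contains the main result. Throughout, fix integers
$$2\le l_0<l_1<\dots<l_t=N,\qquad L=\{l_0,\dots,l_t\}.$$

The idea is to build a polynomial modulo $s^p$ for which the Newton polygon of a lift depends only on the valuation of its constant term. As this valuation grows, the number of edges will run through $L$. We begin with the polygon.

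**Lemma 4.1.** *There are lattice points $P_i=(x_i,y_i)$, with $1=x_1<x_2<\dots<x_N$, having the following properties.*

*(i) The segments $P_iP_{i+1}$ are primitive and have strictly increasing slopes.*

*(ii) For every integer $j\ge0$, the lower convex hull $\Gamma_j$ of $Q_j=(0,j)$ and $P_1,\dots,P_N$ has exactly $l_{\min(j,t)}$ edges, all of them primitive.*

*Proof.* Put $r_j=N+1-l_j$, so that $N-1\ge r_0>r_1>\dots>r_t=1$. Choose real numbers $b_1>b_2>\dots>b_N$ with $b_{r_j}=j$ for $0\le j\le t$. Let $c_i$ denote the height at which the line $P_iP_{i+1}$ meets the vertical axis. Starting from $P_1=(1,0)$, we choose the points so that

- (a) $P_iP_{i+1}$ is primitive and $b_{i+1}<c_i<b_i$, for $1\le i<N$;
- (b) $Q_jP_{r_j}$ is primitive, for $0\le j<t$.

Suppose that $P_i$ has been chosen. The rightward directions from $P_i$ that give $b_{i+1}<c_i<b_i$ form a nonempty open cone. Take a primitive vector $\mathbf v$ in this cone and complete it to a basis $\mathbf u,\mathbf v$ of $\mathbb Z^2$. For every large integer $m$, the point $P_{i+1}=P_i+\mathbf u+m\mathbf v$ satisfies (a).

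If $i+1=r_j$ for some $j$, write $P_i-Q_j=\alpha\mathbf u+\beta\mathbf v$. Replacing $\mathbf u$ by $-\mathbf u$ if necessary, we may assume $\alpha\neq-1$. Choose a large $m$ with $\beta+m\equiv1\pmod{|\alpha+1|}$. Then
$$P_{i+1}-Q_j=(\alpha+1)\mathbf u+(\beta+m)\mathbf v$$
is primitive, which gives (b).

The lines $P_{i-1}P_i$ and $P_iP_{i+1}$ have slopes $(y_i-c_{i-1})/x_i$ and $(y_i-c_i)/x_i$. Since $c_{i-1}>c_i$, property (i) holds.

Put $c_0=+\infty$. The segment $Q_jP_r$ has slope $(y_r-j)/x_r$. Hence, if $c_r<j<c_{r-1}$, the vertices of $\Gamma_j$ are $Q_j,P_r,P_{r+1},\dots,P_N$, and it has $N+1-r$ edges. By (a), these inequalities hold with $r=r_j$ when $j<t$, and with $r=1$ when $j\ge t$. The first edge is primitive by (b) in the former case, and because it has width one in the latter. ∎

**Theorem 4.2.** *For every complete discrete valuation ring $\mathcal O$, there are an integer $p$ and a polynomial*
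$$f=z^n-\sum_{i=1}^{N-1}s^{h_i}z^{x_i}\in(\mathcal O/(s^p))[z],\qquad 0<h_i<p,\quad 0<x_1<\dots<x_{N-1}<n,$$
*such that $\mathsf L(f)=L$.*

*Proof.* Take the points of Lemma 4.1 and put $n=x_N$. For an integer $a$, the map
$$\sigma(x,y)=\bigl(x,\;y+a(n-x)-y_N\bigr)$$
preserves lower convex hulls and primitive segments, and lowers every slope by $a$. Fix $a$ so large that all edges of $\sigma\Gamma_0,\dots,\sigma\Gamma_t$ have slope less than $-t$. Write
$$\sigma P_i=(x_i,h_i),\qquad p=an-y_N,\qquad\text{so that}\qquad \sigma Q_j=(0,p+j).$$
The vertices of $\sigma\Gamma_t$ are $(0,p+t)$ and all the $\sigma P_i$. The bound on its slopes gives $p>h_1>\dots>h_N=0$. Define $f$ by the stated formula.

*Step 1: the number of irreducible factors of any monic lift $F\in\mathcal O[z]$ of $f$ belongs to $L$.* The coefficient of $z^{x_i}$ in $F$ has valuation $h_i$. Every other coefficient of a positive power of $z$ has valuation at least $p$. The corresponding point lies strictly above the polygon $\sigma P_1\cdots\sigma P_N$.

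If $F(0)\ne0$, then $\nu(F(0))=p+j$ for some $j\ge0$, and the Newton polygon of $F$ is $\sigma\Gamma_j$. By Theorem 2.1, $F$ has $l_{\min(j,t)}$ irreducible factors. If $F(0)=0$, then the polygon of $F/z$ has $N-1$ edges, all primitive, and $F$ has $N=l_t$ irreducible factors.

*Step 2: $\mathsf L(f)\subseteq L$.* Let $f=f_1\cdots f_l$ with each $f_i$ monic and irreducible. Monic lifts $F_i$ of the $f_i$ are irreducible, and $F_1\cdots F_l$ is a lift of $f$. So $l\in L$ by Step 1.

*Step 3: $L\subseteq\mathsf L(f)$.* Let $0\le j\le t$, and take a monic lift with $\nu(F(0))=p+j$. Then $F=F_1\cdots F_{l_j}$, where the Newton polygon of $F_i$ is a single primitive edge of slope less than $-t$. Hence $\nu(F_i(0))>t$ for each $i$. These valuations add up to $p+j\le p+t$, and there are at least two of them. Therefore
$$\nu(F_i(0))<p\qquad\text{for every }i .$$
It follows that every monic polynomial congruent to $F_i$ modulo $s^p$ has the same Newton polygon as $F_i$, and so is irreducible. A proper factorization of $F_i$ modulo $s^p$ would lift to a reducible polynomial of this kind. Thus each $F_i$ stays irreducible modulo $s^p$, and $l_j\in\mathsf L(f)$. ∎

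Taking for $\mathcal O$ the ring of $q$-adic integers gives the assertion about $\mathbb Z/q^p\mathbb Z$ in the abstract.

**Example 4.1.** For $L=\{2,5\}$, one may take the points $(1,0)$, $(4,-2)$, $(9,-5)$, $(16,-9)$, $(17,-9)$ and $a=2$. This gives $p=43$ and
$$f=z^{17}-s^2z^{16}-s^{20}z^9-s^{33}z^4-s^{41}z .$$
Modulo $s^{43}$, the irreducible factors in any factorization of $f$ have degrees $16,1$ or $1,3,5,7,1$. Both cases occur.

The next lemma replaces $s^p=0$ by $\epsilon^2=0$ at the cost of a larger matrix. Passing between these two kinds of rings is familiar from the similarity problem [14]. Here we need to control all invariant free submodules.

**Lemma 4.3.** *Let $\Lambda=\mathcal O/(s^2)$ have residue field $K$. Let $G=G_0+G_1x+\dots+G_{p-1}x^{p-1}$ be an invertible $n\times n$ matrix over $K[x]/(x^p)$, and consider the $np\times np$ matrix*
$$\widehat H=\begin{bmatrix}0&\cdots&0&\epsilon G_0\\ I&&&\epsilon G_1\\ &\ddots&&\vdots\\ &&I&\epsilon G_{p-1}\end{bmatrix}$$
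*over $\Lambda$, which is $\epsilon G_0$ when $p=1$. Then $\mathsf L(\widehat H)=\mathsf L(G)$.*

*Proof.* Put $V=\Lambda^{np}$, and denote reduction modulo $\epsilon$ by a bar. Identify $\overline V$ with $(K[x]/(x^p))^n$, taking the successive blocks as the coefficients of $1,x,\dots,x^{p-1}$. Then $\widehat H$ acts on $\overline V$ as $x$, and multiplication by $\epsilon$ is an isomorphism $\overline V\to\epsilon V$. We have
$$\widehat H^pw=\epsilon G\overline w\qquad(w\in V).\tag{4.1}$$
Indeed, this holds on the first block, both sides are $\Lambda[\widehat H]$-linear, and the first block generates $V$.

*Reduction maps $\operatorname{Inv}(\widehat H)$ into $\operatorname{Inv}(G)$.* Let $W\in\operatorname{Inv}(\widehat H)$. Freeness gives $W\cap\epsilon V=\epsilon W$, so (4.1) yields $G\overline W\subseteq\overline W$. As $G$ is invertible, equality holds. Therefore
$$\widehat H^pW=\epsilon W=W\cap\epsilon V.$$

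Now let $w\in W$ with $x\overline w=0$. Then $\widehat Hw=\widehat H^pw'$ for some $w'\in W$. The vector $w-\widehat H^{p-1}w'$ is killed by $\widehat H$, so its reduction is zero by (4.1). Thus the kernel of $x$ on $\overline W$ is $x^{p-1}\overline W$. This says that all Jordan blocks of $x$ on $\overline W$ have size $p$, that is, $\overline W$ is free over $K[x]/(x^p)$. Hence $\overline W\in\operatorname{Inv}(G)$. Reduction preserves strict inclusions, since $\dim_K\overline W=\operatorname{rank}W$.

*Intermediate submodules lift.* Let $W_1\subseteq W_2$ in $\operatorname{Inv}(\widehat H)$, and let $U\in\operatorname{Inv}(G)$ satisfy $\overline W_1\subseteq U\subseteq\overline W_2$. Choose $u_1,\dots,u_k\in W_2$ whose reductions lie in $U$ and give a basis of $U/\overline W_1$ over $K[x]/(x^p)$. Let $W$ be the $\Lambda$-span of $W_1$ and the vectors $\widehat H^ju_i$ with $0\le j<p$.

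These vectors, together with a basis of $W_1$, reduce to a $K$-basis of $U$. So $W$ is free and $\overline W=U$. Moreover,
$$\widehat H^pu_i=\epsilon G\overline u_i\in\epsilon U=\epsilon W.$$
Thus $W\in\operatorname{Inv}(\widehat H)$ and $W_1\subseteq W\subseteq W_2$.

These two facts show that a chain in $\operatorname{Inv}(\widehat H)$ is maximal if and only if its reduction is maximal. They also show that every chain in $\operatorname{Inv}(G)$ is the reduction of a chain of the same length. ∎

We can now answer the question of the introduction.

**Theorem 4.4.** *Let $L$ be a finite nonempty set of integers greater than one. Then there are square $0$–$1$ matrices $Y$ and $Y_0$ with $(Y-I)^2=0$ such that*
$$\mathsf L[0,\,Y+\epsilon Y_0]=L$$
*in the D-core order.*

*Proof.* Take $f$ from Theorem 4.2 with $\mathcal O=\mathbb R[[s]]$, and let $C$ be its companion matrix. The matrix $G=I+C$ is invertible over $\mathbb R[s]/(s^p)$, and its coefficients are $0$–$1$ matrices. By Lemma 2.2, $\mathsf L(G)=L$.

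Lemma 4.3 gives a dual matrix $\widehat H$ with $\mathsf L(\widehat H)=L$. Write $I+\widehat H=M_0+\epsilon M_1$. Then $M_0$ and $M_1$ are $0$–$1$ matrices, and $M_0$ is unit lower triangular. Apply Lemma 4.3 again, now with $p=2$, to $M_0+M_1x$, and add the identity. We obtain
$$\widehat Y=\begin{bmatrix}I&0\\ I&I\end{bmatrix}+\epsilon\begin{bmatrix}0&M_0\\ 0&M_1\end{bmatrix}$$
with $\mathsf L(\widehat Y)=L$. Since $\widehat Y$ is invertible, Theorem 3.2 gives $\mathsf L[0,\widehat Y]=L$. ∎

**Remark 4.1.** Apply Theorem 4.2 to $\mathbb F_q[[s]]$ and then Lemma 4.3 to $\Lambda=\mathbb Z/q^2\mathbb Z$. This shows that, for every prime $q$, each such $L$ equals $\mathsf L(T)$ for some matrix $T$ over $\mathbb Z/q^2\mathbb Z$.

## 5. Real parts that force a single length

The real part in Theorem 4.4 has many Jordan blocks of size two. This section determines which Jordan structures exclude chains of different lengths.

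First we reduce to nilpotent real parts. Let $T$ act on a free $\mathbb D$-module $V$, and let $V=\bigoplus V_\varphi$ be the primary decomposition over $\mathbb R[T]$. Here $\varphi$ runs through monic irreducible real polynomials. Every invariant submodule is the direct sum of its intersections with the $V_\varphi$, and it is free exactly when all of them are. So $\operatorname{Inv}(T)$ is a product of posets, and
$$\mathsf L(T)=\sum_\varphi\mathsf L(T|_{V_\varphi}).\tag{5.1}$$

If $\varphi=x-\mu$, then $T-\mu I$ has nilpotent real part on $V_\varphi$. If $\varphi=(x-\mu)(x-\bar\mu)$ with $\mu$ non-real, we use the isomorphism
$$\mathbb R[x]/(\varphi^k)\cong\mathbb C[y]/(y^k),\qquad x\mapsto\mu+y,$$
for large $k$. It makes $V_\varphi$ a free $\mathbb C[\epsilon]$-module with the operator $y=T-\mu I$, and the invariant free submodules are unchanged. In both cases the Jordan type of the new operator modulo $\epsilon$ is the list of block sizes of the real part of $T$ at $\mu$. Every operator with nilpotent reduction of that type arises in this way.

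It therefore suffices to study $T=A+\epsilon B$ over $K[\epsilon]$, where $K=\mathbb R$ or $\mathbb C$ and $A$ is nilpotent. For $A=0$, we may add a scalar to $B$ and apply Lemma 4.3 with $p=1$. This gives
$$\mathsf L(\epsilon B)=\mathsf L(B),\tag{5.2}$$
which is a singleton by the Jordan–Hölder theorem.

The case of one Jordan block is treated next. It extends the analysis of $z^m$ in [2], for these two fields.

**Lemma 5.1.** *Let $A$ be a single nilpotent Jordan block of size $m$. Then consecutive elements of $\mathsf L(A+\epsilon B)$ differ by at most $2$. This set is a singleton if $m\le3$, and it is $\{2,4\}$ if $m=4$ and $B=0$.*

*Proof.* By Nakayama's lemma, $A+\epsilon B$ is similar to the companion matrix of a polynomial $f\equiv z^m\pmod\epsilon$. Write
$$f=z^m\bigl(1+\epsilon g(1/z)\bigr),\qquad g(0)=0,\quad \deg g\le m.$$
Monic factors of $f$ have the same form, and multiplication adds the pairs $(m,g)$. A pair $(m_i,g_i)$ is irreducible exactly when $m_i=1$ or $\deg g_i=m_i$.

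Put $d=\max(1,\deg g)$. A partition $m_1\ge m_2\ge\cdots$ of $m$ is the list of degrees of a factorization into irreducibles if and only if
$$m_1=d\qquad\text{or}\qquad m_1=m_2>d .\tag{5.3}$$
Necessity follows by comparing degrees in $g=\sum g_i$. For sufficiency, take $g_i$ to be a generic monomial of degree $m_i$ for $i\ge2$, and put $g_1=g-\sum_{i\ge2}g_i$. The assertions for $m\le4$ follow from (5.3).

Now consider a partition satisfying (5.3), other than $(d,1,\dots,1)$. To *split* a part $k\geq2$ means to replace it by $k-1$ and $1$.

- If $m_1=d$, split some other part.
- If $m_1=m_2=m_3>d$, split $m_3$.
- In the remaining case, split both $m_1$ and $m_2$.

Each move preserves (5.3) and increases the length by $1$ or $2$. The process always ends at $(d,1,\dots,1)$, so no gap exceeds $2$. ∎

By (5.1), the same bound on gaps holds for $\mathsf L[0,\widehat Y]$ whenever each nonzero eigenvalue of $Y$ has only one Jordan block. So Theorem 4.4 needs several blocks at one eigenvalue.

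For real parts of rank one we use a polynomial invariant. Let $K=\mathbb C$, and let $A=uw^T$ be a nilpotent $m\times m$ matrix, possibly zero. Take any lift $A+sB'$ of $T=A+\epsilon B$ to $\mathbb C[[s]]$, with characteristic polynomial $z^m+c_1z^{m-1}+\dots+c_m$. The determinant formula for a rank-one update gives
$$s+\sum_{k=1}^m\frac{c_k}{s^{k-1}}\,\tau^k=\det(I-\tau B')\,\bigl(s-\tau\,w^T(I-\tau B')^{-1}u\bigr).$$
Hence $\nu(c_k)\ge k-1$, and the left side reduces modulo $s$ to the polynomial
$$\psi_T(\tau)=-\tau\det(I-\tau B)\,w^T(I-\tau B)^{-1}u .$$
This polynomial is independent of the lift, and is therefore invariant under similarity of $T$.

**Lemma 5.2.** *In this setting, the following statements hold.*

*(i) If $T$ is irreducible and $A\ne0$, then $\psi_T$ is a nonzero multiple of $\tau^m$. Equivalently, $\nu(c_k)\ge k$ for $k<m$, and $\nu(c_m)=m-1$.*

*(ii) If $\psi_T=0$, then $\mathsf L(T)=\{m\}$. Otherwise $\mathsf L(T)=\{m+1-m'\}$, where $m'$ is the order of vanishing of $\psi_T$ at $0$.*

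*Proof.* (i) If $\psi_T=0$, then $w^TB^ju=0$ for all $j$. The span of the vectors $B^ju$ is then a proper nonzero subspace invariant under $A$ and $B$. This contradicts irreducibility, so $\psi_T\neq0$.

By Lemma 2.3 and Theorem 2.1, the Newton polygon of the characteristic polynomial is a single edge. For $k<m$, this gives
$$\frac{\nu(c_k)}{k}\ge\frac{\nu(c_m)}{m}\ge\frac{m-1}{m}>\frac{k-1}{k}.$$
So only the coefficient of $\tau^m$ in $\psi_T$ can be nonzero.

(ii) Put $T$ in a block triangular form with irreducible diagonal blocks, and take a block triangular lift. At most one diagonal block is nonzero modulo $\epsilon$. By (5.2), the others are $1\times1$ blocks $\epsilon\beta_i$.

If there is no exceptional block, the length is $m$ and $\psi_T=0$. If there is one, say $T'$ of size $m'$, the length is $m+1-m'$ and
$$\psi_T=\psi_{T'}\prod_i(1-\beta_i\tau).$$
By (i), this vanishes to order exactly $m'$. ∎

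We now state the classification. The symbol $1^b$ stands for $b$ parts equal to $1$, where $b$ is arbitrary.

**Theorem 5.3.** *Let $Y$ be a real square matrix of index at most one. Then the following are equivalent.*

*(i) For every $Y_0$ such that $\widehat Y=Y+\epsilon Y_0$ has a DCGI, all maximal chains in the D-core interval $[0,\widehat Y]$ have the same length.*

*(ii) The Jordan block sizes of $Y$ at each nonzero real eigenvalue are*
$$(1^b),\quad(2)\quad\text{or}\quad(3),$$
*and those at each non-real eigenvalue are*
$$(1^b),\quad(2),\quad(3),\quad(2,1^b)\quad\text{or}\quad(2,2).$$

*Proof.* Write $Y=P(C\oplus0)P^{-1}$ with $C$ invertible. If $\widehat Y$ has a DCGI, the real part of $\widehat Y|_{R(\widehat Y)}$ is similar to $C$. Conversely, every $\widehat C$ with real part $C$ occurs, by taking $\widehat Y=P(\widehat C\oplus0)P^{-1}$.

Call a partition *$K$-uniform* if $\mathsf L(A+\epsilon B)$ is a singleton for every nilpotent $A$ of that type and every $B$ over $K$. By Theorem 3.2 and (5.1), we must show that the two lists in (ii) are those of the $\mathbb R$-uniform and the $\mathbb C$-uniform partitions.

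*The listed partitions are uniform.* Equation (5.2) and Lemmas 5.1 and 5.2 cover all cases except $(2,2)$ over $\mathbb C$.

In that case, let $A$ have ones in positions $(2,1)$ and $(4,3)$ and zeros elsewhere. Let $z^4+c_1z^3+\dots+c_4$ be the characteristic polynomial of a lift $A+sB'$. A term of a principal $k\times k$ minor involves at most $\lfloor k/2\rfloor$ nonzero entries of $A$. Hence the numbers
$$\gamma_2=c_2/s,\qquad\gamma_3=c_3/s^2,\qquad\gamma_4=c_4/s^2\pmod s$$
are defined and do not depend on the lift.

If $T$ is irreducible, there is nothing to prove. Otherwise, take a block triangular form with irreducible diagonal blocks, and lift it in block triangular form. Modulo $\epsilon$, a diagonal block of size $2$ or $3$ has square zero and is nonzero by (5.2). So it has rank one, and Lemma 5.2(i) applies to it. Multiplying the characteristic polynomials of the lifted blocks gives the following table.

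| Block sizes | Invariants |
|---|---|
| $1,1,1,1$ | $\gamma_2=\gamma_3=\gamma_4=0$ |
| $2,1,1$ | $\gamma_2\ne0,\ \gamma_4=0$ |
| $3,1$ | $\gamma_2=\gamma_4=0,\ \gamma_3\ne0$ |
| $2,2$ | $\gamma_4\ne0$ |

The four conditions exclude one another, so $T$ determines the length.

*No other partition is uniform.* Suppose that the Young diagram of $\lambda$ contains that of a non-uniform partition $\kappa$. A nilpotent matrix of type $\lambda$ has an invariant subspace on which it has type $\kappa$. Choose a dual part that preserves this subspace and produces two lengths on it. By (2.1), $\lambda$ is not uniform.

A partition missing from the real list contains $(4)$ or $(2,1)$. A partition missing from the complex list contains $(4)$, $(3,1)$ or $(2,2,1)$. Lemma 5.1 disposes of $(4)$.

For the other three, let $Te_i=\omega_ie_{i+1}$ for $i<n$ and $Te_n=0$, with weights as follows.

| Type | Field | $n$ | $(\omega_1,\dots,\omega_{n-1})$ |
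|---|---|---|---|
| $(2,1)$ | $\mathbb R$ | $3$ | $(1,\epsilon)$ |
| $(3,1)$ | $\mathbb C$ | $4$ | $(1,1,\epsilon)$ |
| $(2,2,1)$ | $\mathbb C$ | $5$ | $(1,\epsilon,1,\epsilon)$ |

Since $T$ is triangular, $n\in\mathsf L(T)$. Put $e'=e_n-\epsilon e_1$. Then $Te_{n-1}=\epsilon e'$ and $Te'=-\epsilon e_2$. So the free submodule $U$ with basis $e_2,\dots,e_{n-1},e'$ is invariant, and $T|_U$ is the cyclic shift with weights $\omega_2,\dots,\omega_{n-1},-\epsilon$.

In the first case,
$$T|_U=\epsilon\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$
which is irreducible over $\mathbb D$ by (5.2). In the other two cases, $T|_U$ is nilpotent of rank one modulo $\epsilon$. Replacing $\epsilon$ by $s$ gives a lift with characteristic polynomial $z^{n-1}+s^{n-2}$. Thus $\psi_{T|_U}=\tau^{n-1}$, and $T|_U$ is irreducible by Lemma 5.2(ii).

In each case $U$ has corank one, so $2\in\mathsf L(T)$. As $n>2$, the partition is not uniform. ∎

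**Corollary 5.4.** *The maximal chains have equal length within every interval of the D-core order on $n\times n$ dual matrices if and only if $n\le2$.*

*Proof.* For $n\le2$, condition (ii) of Theorem 5.3 always holds, and equality of lengths passes from $[0,\widehat Y]$ to its subintervals. For $n\ge3$, take a real part of index at most one with block sizes $(2,1)$ at the eigenvalue $1$. ∎

**Example 5.1.** The first weighted shift in the proof of Theorem 5.3 gives
$$\widehat Y=\begin{bmatrix}1&0&0\\1&1&0\\0&0&1\end{bmatrix}+\epsilon\begin{bmatrix}0&0&0\\0&0&0\\0&1&0\end{bmatrix},\qquad \mathsf L[0,\widehat Y]=\{2,3\}.$$
The chain $0<\Pi_U\widehat Y<\widehat Y$ is maximal when $U$ is spanned by $e_2$ and $e_3-\epsilon e_1$. The submodules $\langle e_3\rangle\subset\langle e_2,e_3\rangle$ give a maximal chain of length three.

## 6. Conclusion

The results of this manuscript are the following.

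- The sets of lengths of maximal chains from $0$ to a nonzero dual matrix in the D-core order are exactly $\{1\}$ and the finite nonempty subsets of $\{2,3,\dots\}$, when all matrix sizes are allowed. No attempt was made to minimize the size.
- Each finite nonempty subset of $\{2,3,\dots\}$ is the set of factorization lengths of a monic polynomial over $\mathbb Z/q^p\mathbb Z$, for any prime $q$ and a suitable $p$.
- The real parts of index at most one that force a single length are given by an explicit list of Jordan types, which differs for real and non-real eigenvalues.
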